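\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{scheme}{Scheme}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{A Short Convergence Proof For The DEM Algorithm:\\ The Role Of Fair Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Distributed EM (DEM) algorithm of Srivastava, DePalma, and Liu takes an M step as soon as a fraction of the workers have reported their E steps. Its main theorem asserts convergence to a stationary point or a local maximum, assuming about the schedule only that every worker reports infinitely often. We show that this theorem is false as printed, and we give a short proof of a sharp corrected version. The correction, called \emph{fairness}, asks every worker to report infinitely often near every limit point of the iterates. The local maximum version also needs a condition of Wu at the limit points. Both conditions hold in every run for which the printed conclusion is true, so no valid case is lost. The proof rests on one ascent inequality and uses no closed maps and no earlier convergence theorem. Fairness holds almost surely if each worker's conditional probability of reporting is bounded away from zero. In particular, for independent and identically distributed schedules, the stationary point version holds almost surely with no added hypothesis.
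\end{abstract}

\section{Introduction}

Convergence of EM algorithms with partial E steps is a long-standing concern in statistical computing. The classical EM increases the likelihood in every iteration \citep{DLR77}, but this property is lost when the M step reuses old E step results. The DEM algorithm of \citet{SDL18}, hereafter SDL, reuses old results in order to avoid waiting for slow workers. The main guarantee for DEM is Theorem 4.2 of SDL, which we call the \emph{original statement}. Our goal is an elementary proof of this guarantee. The original statement has counterexamples, so we do not prove it as printed. We prove its conclusions under the weakest additional conditions that can make them true.

The first approach to such results uses the theorem of \citet{Zan69} on closed point-to-set maps. \citet{Wu83} applied it to the classical EM. \citet{NH98} viewed the E and M steps as ascent steps for a single functional, and \citet{GB05} analyzed the resulting incremental EM for finitely valued missing data and a fixed order of updates. SDL combine two theorems of Neal and Hinton with four of Wu, and \citet{LSB25} adapt the ascent argument to an ECME extension of DEM. However, Zangwill's theorem needs strict ascent at every nonstationary point. A DEM iteration can leave such a point fixed if the reporting workers are already up to date.

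The second approach treats the E step results as randomly refreshed surrogates. \citet{Mai15} proved almost sure asymptotic stationarity when the surrogate errors have Lipschitz gradients, and \citet{KWML19} obtained rates for the incremental EM in curved exponential families. These results require a particular sampling model and more smoothness than SDL assume.

The third approach, which is closest to ours, comes from block coordinate ascent. It passes to the limit in the inequality that defines each block update. Convergence results cover cyclic or essentially cyclic orders \citep{GS00,Tse01,RHL13} and random orders \citep{YPLO19}. With more than two blocks, they typically impose convexity or uniqueness on the subproblems. Examples of nonconvergence in cyclic order are given by \citet{Pow73} and \citet{BP20}. These results do not identify the schedules for which the original statement is true.

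Our proof borrows the passage to the limit from the third approach. A report raises the Neal--Hinton functional by the Kullback--Leibler (KL) divergence between the worker's old and new results. The functional is bounded, so this divergence tends to zero along the worker's reports. If every worker reports near a limit point, then all the divergences vanish there and the point is stationary. No comparison of iterates across a cycle of updates is needed. The condition on the schedule is a topological form of strong fairness, a standard notion in the theory of concurrent programs \citep{GH19}. Our contributions are to show that this is the missing hypothesis, to give the short proof that it permits, and to construct the counterexamples.

\section{Motivating example: three workers that oscillate}
\label{sec:example}

Three workers can all report infinitely often while the parameter oscillates forever. The supplementary material constructs a smooth model in which the stored result of worker $k$ is described by a number $m_k$. On the relevant range, a report by worker $k$ replaces $m_k$ by the current $\theta$, and the M step returns
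\begin{equation}\label{eq:s}
\theta=s(m)=m_1+(m_2+m_3)/2 .
\end{equation}
Let $v\in\{1,\frac12,\frac14,\ldots\}$ and suppose that
\[
m=(-1,\,-1-2v,\,1+4v),\qquad \theta=-1+v .
\]
Each report by worker 1 adds $v$ to both $m_1$ and $\theta$. After $2/v$ such reports, $m_1=1$ and $\theta=1+v$. One report by worker 3 then completes a \emph{sweep} and gives $m=(1,\,-1-2v,\,1+v)$. The reflection $m\mapsto(-m_1,-m_3,-m_2)$ changes the sign of $s(m)$ and maps this state to the initial one with $v/2$ in place of $v$. Workers 1 and 2 can therefore sweep back at half the speed, and so on.

Starting from $v=1$, the parameter stays in $[-2,2]$, the steps tend to zero, and the limit points of the parameter fill $[-1,1]$. The cause is that worker 2 reports only near $-1$ and worker 3 only near $1$. Fairness excludes this pattern; see Section~\ref{sec:fair}.

\section{Basic setup of reporting schedules}

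Consider $K$ workers and a manager, who stores the current parameter and the latest report of each worker. Let $x_t$ be this stored state after iteration $t$, and let $U_{t+1}\subseteq\{1,\ldots,K\}$ be the set of workers whose reports are accepted in iteration $t+1$. We call $U_1,U_2,\ldots$ the \emph{schedule}. SDL require $|U_t|\ge\gamma K$ for a fixed $\gamma\in(0,1]$, but our proofs do not use this restriction. The simplest schedule gives the classical EM.

\begin{scheme}\label{s1}
Every worker reports in every iteration.
\end{scheme}
A manager who does not want to wait in every iteration can instead limit the age of the stored reports.
\begin{scheme}\label{s2}
There is an integer $B$ such that $U_{t+1}\cup\cdots\cup U_{t+B}=\{1,\ldots,K\}$ for all $t\ge0$.
\end{scheme}
Random completion times lead to a third scheme, in which delays can be unbounded. Let $\Fcal_t$ be the $\sigma$-field generated by the run through iteration $t$, from a fixed starting point.
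\begin{scheme}\label{s3}
There is an $\epsilon>0$ such that $\Pr(k\in U_{t+1}\mid\Fcal_t)\ge\epsilon$ almost surely for all $k$ and $t$.
\end{scheme}
The manager can enforce Scheme~\ref{s3} by waiting for all workers with probability $\epsilon$ in each iteration, a device used by \citet{ZKS21} in distributed data augmentation.

\section{Basic theory of convergence}

\subsection{Notation and background}

Worker $k$ has observed data $Z_k$ and missing data $Y_k$, and the pairs $(Y_k,Z_k)$ are independent. Let $\Lcal(\theta)$, $\theta\in\Theta$, be the observed-data log likelihood, and let $h_k(\theta)$ be the conditional density of $Y_k$ given $Z_k$. Write $h=(h_1,\ldots,h_K)$. Let $Q_k(\theta\mid\eta)$ be the expectation under $h_k(\eta)$ of the complete-data log likelihood of worker $k$ at $\theta$, and put $Q=\sum_kQ_k$.

DEM works with product densities for the missing data, which we identify with their lists of factors $p=(p_1,\ldots,p_K)\in\Pi=\Pi_1\times\cdots\times\Pi_K$. Here $\Pi_k$ is a set of densities that contains every $h_k(\theta)$ and whose members have finite entropy and finite KL divergence from every $h_k(\theta)$. SDL leave the norm unspecified. We allow any norm on each factor and give $\Pi\times\Theta$ a product norm, taking interiors and derivatives in $\Pi_k$ relative to its affine hull. For $x=(p,\theta)$, the functional of \citet{NH98} is
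\begin{equation}\label{eq:F}
F(x)=\Lcal(\theta)-\sum_{k=1}^K D_k(x),\qquad D_k(x)=\mathrm{KL}\{p_k,h_k(\theta)\}.
\end{equation}
Thus $F(p,\theta)\le\Lcal(\theta)$, with equality exactly when $p=h(\theta)$. Also, $F(h(\eta),\theta)-Q(\theta\mid\eta)$ is the entropy of $h(\eta)$, which does not depend on $\theta$.

DEM starts at $x_0=(h(\theta_0),\theta_0)$ and moves from $x_t=(p_t,\theta_t)$ to $x_{t+1}$ in two steps.
\begin{description}
\item[E step:] Set $p_{t+1,k}=h_k(\theta_t)$ for $k\in U_{t+1}$, and $p_{t+1,k}=p_{t,k}$ for the other workers.
\item[M step:] Let $\theta_{t+1}$ be any maximizer of $F(p_{t+1},\cdot)$ or, equivalently, of the sum of the stored $Q_k$ functions.
\end{description}

\subsection{Convergence under fair schedules}
\label{sec:fair}

The original statement makes the following assumptions:
\begin{enumerate}
\item $\Theta\subseteq\RR^P$.
\item For every starting point, the set $C=\{x:F(x)\ge F(x_0)\}$ is compact.
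\item $F$ is continuous on $\Pi\times\Theta$ and has a derivative at every interior point.
\item For every starting point, $C$ consists of interior points of $\Pi\times\Theta$.
\item The $\theta$-gradient of the M step objective $\sum_kQ_k(\theta\mid\eta_k)$ is jointly continuous in $\theta$ and the conditioning values $\eta_k$.
\item Every worker belongs to infinitely many of the sets $U_t$.
\end{enumerate}
Assumptions 2 and 3 make $F(x_t)$ increase to a finite limit, denoted by $\hat F$. Assumption 4 turns maximizers into zeros of derivatives. We use Assumption 5 only with $\eta_1=\cdots=\eta_K$, and only to differentiate $\Lcal$.

Let $\Scal$ and $\Mcal$ be the sets of interior stationary points and interior local maxima of $F$, and let $\Scal(\hat F)$ and $\Mcal(\hat F)$ be their intersections with $\{F=\hat F\}$. The corrected statement involves two further conditions:
\begin{enumerate}
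\item[6$^*$.] (\emph{Fairness.}) For every $k$, each limit point of the sequence $x_t$ is also a limit point of the subsequence $\{x_t:k\in U_{t+1}\}$.
\item[7.] If $(p,\theta)\in\Scal\setminus\Mcal$, then $\sup_\eta Q(\eta\mid\theta)>Q(\theta\mid\theta)$.
\end{enumerate}
Assumption 6$^*$ is a local form of Assumption 6. Assumption 7 is the condition that \citet[Theorem 3]{Wu83} imposes to obtain local maxima in the classical EM. We need it only for the assertions marked ``resp.'' below.

\begin{theorem}\label{thm:main}
Suppose that Assumptions 1--5 and 6$^*$ hold (resp.\ that, in addition, Assumption 7 holds at the limit points of $x_t$). Then $\Lcal(\theta_t)\to\hat F$, and every limit point of $x_t$ lies in $\Scal(\hat F)$ (resp.\ $\Mcal(\hat F)$). Suppose further that either
\begin{enumerate}
\item $\Scal(\hat F)$ (resp.\ $\Mcal(\hat F)$) is a single point; or
\item $\Scal(\hat F)$ (resp.\ $\Mcal(\hat F)$) is discrete and $\|x_{t+1}-x_t\|\to0$.
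\end{enumerate}
Then $x_t$ converges to a point $(\hat p,\hat\theta)$ of that set, and $\hat\theta$ is a stationary point (resp.\ local maximum) of $\Lcal$.

Conversely, if Assumptions 1--6 hold and $x_t\to(\hat p,\hat\theta)$, then Assumption 6$^*$ holds. If $\hat\theta$ is also a local maximum of $\Lcal$, then Assumption 7 holds at the limit.
\end{theorem}
All proofs are given in the supplementary material. The original statement asserts the conclusion in cases 1 and 2 under Assumptions 1--6 alone. By the converse, Theorem~\ref{thm:main} covers every run that satisfies both the hypotheses and the conclusion of the original statement.

Fairness can be verified without locating the limit points. The next theorem does so for the three schemes.

\begin{theorem}\label{thm:schemes}
Under Assumptions 1--5, Assumption 6$^*$ holds
\begin{enumerate}
\item for Scheme~\ref{s1};
\item for Scheme~\ref{s2} if $\|x_{t+1}-x_t\|\to0$, which is true for any schedule when each $F(p,\cdot)$ has at most one maximizer; and
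\item almost surely for Scheme~\ref{s3}.
\end{enumerate}
\end{theorem}
In their analysis of rates, SDL model the sets $U_t$ as independent. If each $U_t$ is drawn independently of the past from one fixed distribution, then Assumption 6 forces $\min_k\Pr(k\in U_1)>0$, and Scheme~\ref{s3} applies. In this model, the stationary point version of the original statement therefore holds almost surely as printed.

\subsection{Convergence under arbitrary schedules}
\label{sec:arbitrary}

Neither added condition can be dropped. The first part of the next theorem realizes the example of Section~\ref{sec:example}.

\begin{theorem}\label{thm:counter}
There is a model with $\Theta=\RR$, $K=3$, and binary missing data that satisfies Assumptions 1--5 and has the following two runs. In both, Assumption 6 holds, every M step has a unique solution, and $\|x_{t+1}-x_t\|\to0$.
\begin{enumerate}
\item In a run with $\gamma=1/3$, the set $\Scal(\hat F)=\Mcal(\hat F)$ is a single point, but no limit point of $x_t$ is stationary, and neither $\theta_t$ nor $\Lcal(\theta_t)$ converges.
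\item In a run with $\gamma=1$, the set $\Mcal(\hat F)$ is a single point, but $\theta_t$ stays at a strict local minimum of $\Lcal$.
\end{enumerate}
\end{theorem}
The first run contradicts both cases of the original statement in both versions. It also contradicts the convergence of $\Lcal(\theta_t)$ asserted in Theorem 4.1 of SDL. Its schedule is deterministic, so independence of the sets $U_t$ is not by itself a remedy. The second run is fair and shows the need for Assumption 7.

In the first run, the iterates approach a curve on which $F$ is constant and the densities of workers 2 and 3 are fixed. One can keep Assumption 6 unchanged by extending the discreteness hypothesis to exclude such curves.

\begin{theorem}\label{thm:arbitrary}
Suppose that Assumptions 1--6 hold and $\|x_{t+1}-x_t\|\to0$. Suppose that, for every $A\subseteq\{1,\ldots,K\}$ and every fixed choice of $(p_k)_{k\notin A}$, the stationary points of $F$ in the remaining variables at which $F=\hat F$ form a discrete set. Then $x_t$ converges to some $(\hat p,\hat\theta)\in\Scal(\hat F)$, and $\hat\theta$ is a stationary point of $\Lcal$.
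\end{theorem}
Case 2 of the original statement assumes this discreteness only for $A=\{1,\ldots,K\}$.

\section{Discussion}

Convergence of DEM depends on where the iterates are when each worker reports. The manager cannot observe limit points, but synchronizing with a small fixed probability guarantees fairness almost surely, whatever the load on the workers. Fairness alone gives stationarity. As in the classical EM, convergence to a local maximum needs a further condition.

Our results concern exact M steps and are qualitative. We have not examined the matrix rate of convergence in Section 4.3 of SDL. Conditional M steps, as in ECM, would require a separate argument that the limiting parameter is stationary for the limiting M step objective.

\clearpage
\setcounter{section}{0}

\begin{center}
\textbf{\Large Supplementary Material for A Short Convergence Proof For The DEM Algorithm: The Role Of Fair Schedules}
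\end{center}

\section{Proof of Theorems in Section~\ref{sec:fair}}

\subsection{Proof of Theorem~\ref{thm:main}}

First, by \eqref{eq:F} and the definitions of the E and M steps,
\begin{equation}\label{eq:ascent}
F(x_{t+1})\ \ge\ F(p_{t+1},\theta_t)\ =\ F(x_t)+\sum_{k\in U_{t+1}}D_k(x_t).
\end{equation}
Hence $x_t$ stays in the compact set $C$, and $F(x_t)$ increases to a finite limit $\hat F$. Three facts hold for any schedule.
\begin{enumerate}
\item[(a)] By \eqref{eq:ascent}, $D_k(x_t)\to0$ along the times $t$ with $k\in U_{t+1}$.
\item[(b)] $D_k$ is lower semicontinuous. Indeed, if $x^q$ denotes $x$ with $p_k$ replaced by $q$, then $D_k(x)=\sup_{q\in\Pi_k}\{F(x^q)-F(x)\}$ is a supremum of continuous functions.
\item[(c)] At any limit point $(p,\theta)$ of $x_t$, we have $F(p,\theta)=\hat F$, and $\theta$ maximizes $F(p,\cdot)$. This follows by passing to the limit in $F(p_t,\eta)\le F(x_t)$, which holds for all $\eta\in\Theta$ and $t\ge1$.
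\end{enumerate}

Second, let $x=(p,\theta)$ be a limit point. Fairness, (a), and (b) give $D_k(x)=0$ for every $k$. Thus $p=h(\theta)$ maximizes $F(\cdot,\theta)$, and $\Lcal(\theta)=\hat F$. Together with (c), this makes both partial derivatives of $F$ vanish at the interior point $x$, so $x\in\Scal(\hat F)$. By (c), $\theta$ also maximizes $Q(\cdot\mid\theta)$, so Assumption 7, when it is imposed, gives $x\in\Mcal(\hat F)$.

Third, let $\Omega$ be the set of limit points. Since $C$ is compact, $x_t$ converges if $\Omega$ is a single point. This settles case 1. In case 2, $\Omega$ is compact and discrete, hence finite, and we use the finite case of an argument of \citet{Ost66}. Choose $r>0$ so that distinct points of $\Omega$ are more than $3r$ apart. For all large $t$, the point $x_t$ is within $r$ of $\Omega$ and $\|x_{t+1}-x_t\|<r$. The point of $\Omega$ nearest to $x_t$ then never changes, so it is the only point of $\Omega$.

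Fourth, we pass from $F$ to $\Lcal$ by the usual envelope argument. Let $(h(\theta),\theta)$ be a limit point. The inequality $\Lcal(\eta)\ge F(h(\theta),\eta)$, and the same inequality with $\theta$ and $\eta$ exchanged, give
\[
Q(\eta\mid\theta)-Q(\theta\mid\theta)\ \le\ \Lcal(\eta)-\Lcal(\theta)\ \le\ Q(\eta\mid\eta)-Q(\theta\mid\eta).
\]
The gradient of $Q(\cdot\mid\theta)$ vanishes at $\theta$. By the mean value theorem and Assumption 5, both bounds are $o(\|\eta-\theta\|)$, so $\nabla\Lcal(\theta)=0$. In particular, $\Lcal$ is continuous and equal to $\hat F$ at every limit point of $\theta_t$, and therefore $\Lcal(\theta_t)\to\hat F$.

Suppose that $\theta$ is not a local maximum of $\Lcal$, and take $\eta_j\to\theta$ with $\Lcal(\eta_j)>\hat F$. At the points $(h(\eta_j),\eta_j)$ we have $F>\hat F$. They lie in $C$, so a subsequence converges to some $(q,\theta)$ with $F(q,\theta)\ge\hat F=\Lcal(\theta)$. This forces $q=h(\theta)$, and hence $(h(\theta),\theta)\notin\Mcal$. A limit in $\Mcal$ thus gives a local maximum of $\Lcal$.

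For the converse, Assumption 6 makes each subsequence $\{x_t:k\in U_{t+1}\}$ infinite, so it has the same limit as $x_t$. This is fairness, and it gives $F(\hat p,\hat\theta)=\Lcal(\hat\theta)$ as above. If $\hat\theta$ is a local maximum of $\Lcal$, then $F\le\Lcal$ puts $(\hat p,\hat\theta)$ in $\Mcal$, where Assumption 7 requires nothing. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:schemes}}

Under Scheme~\ref{s1}, the subsequence in Assumption 6$^*$ is the whole sequence.

Under Scheme~\ref{s2}, let $x_{t_j}\to x$ and fix $k$. Choose $s_j$ with $t_j\le s_j<t_j+B$ and $k\in U_{s_j+1}$. If the steps tend to zero, then $x_{s_j}\to x$, which proves fairness. Now take any schedule and suppose that the steps do not tend to zero. Along a subsequence, $U_{t+1}$ equals a fixed set $U$, $x_t\to(p,\theta)$, and $x_{t+1}\to(p',\theta')\ne(p,\theta)$. For $k\notin U$ we have $p'_k=p_k$. For $k\in U$ we have $D_k(p_{t+1},\theta_t)=0$ and $D_k(x_t)\to0$, so (b) gives $p'_k=h_k(\theta)=p_k$. Thus $p'=p$, and by (c), $\theta$ and $\theta'$ are distinct maximizers of $F(p,\cdot)$. This proves the second part.

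Under Scheme~\ref{s3}, we use L\'evy's form of the Borel--Cantelli lemma \citep[Section 12.15]{Wil91}: if $E_t\in\Fcal_{t+1}$, then infinitely many $E_t$ occur almost surely on the event $\sum_t\Pr(E_t\mid\Fcal_t)=\infty$. Fix a countable base of the compact metric space $C$. For a basic open set $V$ and a worker $k$, take $E_t=\{x_t\in V,\ k\in U_{t+1}\}$. Then $\Pr(E_t\mid\Fcal_t)\ge\epsilon$ whenever $x_t\in V$. Hence, almost surely, for all of the countably many pairs $(V,k)$, if $x_t$ visits $V$ infinitely often, then so does $\{x_t:k\in U_{t+1}\}$. Applying this to the basic neighborhoods of a limit point gives fairness. \hfill$\blacksquare$

\section{Proof of Theorems in Section~\ref{sec:arbitrary}}

\subsection{Proof of Theorem~\ref{thm:counter}}

We first define the model. Let $\delta=1/100$, and let
\[
d(u,\theta)=\frac{1+\delta u}{2}\log\frac{1+\delta u}{1+\delta\theta}+\frac{1-\delta u}{2}\log\frac{1-\delta u}{1-\delta\theta}
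\]
be the KL divergence between the distributions on $\{-1,1\}$ with means $\delta u$ and $\delta\theta$. Put
\[
\lambda(\theta)=-\log(1-\delta^2\theta^2),\qquad b=-2d(1,0),\qquad a=b-d(3,0)-d(5,0),
\]
so that $a<b<0$. Choose a smooth function $\ell$ on $\RR$ such that
\begin{enumerate}
\item[(i)] $\ell=\lambda$ on $[-2,2]$, $\ell\le\lambda$ on $[-3,3]$, and $\ell(\theta)<a$ for $|\theta|\ge3$;
\item[(ii)] $\ell>2a$ everywhere, and $\ell(\theta)\to2a$ as $|\theta|\to\infty$;
\item[(iii)] apart from $\theta=0$, there is exactly one critical point at each of the heights $b$ and $0$, and both are strict local maxima.
\end{enumerate}
To obtain $\ell$, turn the graph of $\lambda$ downward just beyond $\pm2$ and let it dip below $b$ on each side. Let it rise to a summit of height $b$ in $(2,3)$ and to one of height $0$ in $(-3,-2)$. From there, let it descend with nonzero slope toward $2a$, passing below $a$ before $|\theta|=3$. Also choose smooth functions $\mu_k:\RR\to[-5,5]$ with $\mu_k(\theta)=\theta$ on $[-3,3]$ and $(\mu_1,\mu_2,\mu_3)(4)=(-1,-3,5)$.

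Worker 1 holds two samples, and workers 2 and 3 hold one each. A sample on worker $k$ has a missing value in $\{-1,1\}$ with mean $\delta\mu_k(\theta)$ and an observed Bernoulli value with success probability $e^{\ell(\theta)/4}/2$. All variables are independent, and all four observations are successes. Then $\Lcal=\ell-4\log2$, and we drop this constant from $\Lcal$ and $F$. Let $\Pi_k$ be the simplex of all distributions of $Y_k$.

We next verify the assumptions. Assumptions 1, 3, and 5 hold because all model probabilities are smooth and positive. Since $d(u,0)\le\delta^2u^2$, we have $-a\le36\delta^2$, and so $\sup\ell-2a\le\lambda(3)+72\delta^2<1/5$. Every value of $Y_k$ has probability above $1/5$ under $h_k(\theta)$. If $p_k$ vanishes at some value, then Jensen's inequality gives $D_k\ge-\log(4/5)>1/5$. Thus $F<2a<\ell(\theta_0)$ on the boundary of $\Pi\times\Theta$ for every $\theta_0$, which verifies Assumption 4. The set $C$ is closed, and it is bounded by (ii) and $F\le\ell$, which verifies Assumption 2.

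The function $F(\cdot,\theta)$ is strictly concave, so the stationary points of $F$ are the points $(h(\theta),\theta)$ with $\ell'(\theta)=0$. Since $h$ is continuous and $F\le\ell$, such a point lies in $\Mcal$ exactly when $\theta$ is a local maximum of $\ell$. By (iii), each of $\Scal(b)=\Mcal(b)$ and $\Mcal(0)$ is a single point, and its parameter lies outside $[-2,2]$.

We now compute the M step. Let $p^m\in\Pi$ make the missing values independent, with mean $\delta m_k$ on worker $k$. With $s=s(m)$ as in \eqref{eq:s}, define
\begin{align*}
G(m,\theta)&=\lambda(\theta)-2d(m_1,\theta)-d(m_2,\theta)-d(m_3,\theta)\\
&=G(m,0)+(1+\delta s)\log(1+\delta\theta)+(1-\delta s)\log(1-\delta\theta).
\end{align*}
The second expression is strictly concave in $\theta$ and is maximized at $\theta=s$. By (i), $F(p^m,\theta)\le G(m,\theta)$ for $|\theta|\le3$, with equality for $|\theta|\le2$, and $F(p^m,\theta)<a$ for $|\theta|\ge3$. Therefore $s$ is the unique solution of the M step whenever
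\begin{equation}\label{eq:valid}
|s|\le2\quad\text{and}\quad G(m,s)\ge a .
\end{equation}

For the first run, take $\theta_0=4$ and $U_1=\{1\}$. Then $p_1=p_0=p^m$ with $m=(-1,-3,5)$, where the subscripts on $p$ denote iterations. Here $s=0$ and $G(m,0)=a$, so $\theta_1=0$. This is the initial state of Section~\ref{sec:example} with $v=1$, and we follow the schedule given there. A report at $\theta\in[-2,2]$ sets $m_k=\theta$ and cannot decrease $G(m,\theta)$, and the values of $s$ along that schedule lie in $[-2,2]$. By induction, \eqref{eq:valid} holds in every iteration, so DEM performs exactly the sweeps of Section~\ref{sec:example}.

Every worker reports infinitely often. In a sweep with speed $v$, each iteration changes $\theta$ and each $m_k$ by at most $3v$, so the steps tend to zero. The limit points are the points $(p^m,\theta)$ with $m=(\theta,-1,1)$ and $|\theta|\le1$. Evaluating $F$ at the one with $\theta=0$ gives $\hat F=b$. None of these points is the point of $\Scal(b)$, and $\ell$ is not constant on $[-1,1]$. This proves the first part.

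For the second run, take $\theta_0=0$ and use Scheme~\ref{s1}. Then $m=(0,0,0)$, $s=0$, and $G(m,0)=0>a$. By \eqref{eq:valid}, $\theta_t=0$ for all $t$, and $\hat F=0$. The set $\Mcal(0)$ is a single point, while $\theta=0$ is a strict local minimum of $\ell$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:arbitrary}}

We use facts (a)--(c) from the proof of Theorem~\ref{thm:main}. For a limit point $y$, let $A(y)=\{k:D_k(y)=0\}$. By \eqref{eq:F} and (c), $F$ is stationary at $y$ in the variables $\theta$ and $(p_k)_{k\in A(y)}$. Choose a limit point $x$ for which $A=A(x)$ has the fewest elements, and suppose that $x_t$ does not converge to $x$.

Take a closed ball $V$ around $x$ whose radius $r>0$ is so small that three properties hold. First, $x_t\notin V$ infinitely often. Second, $D_k$ is bounded away from zero on $V$ for each $k\notin A$, which is possible by (b). Third, $x$ is the only point of $V$ in the discrete set given by the hypothesis for $A$ and the factors of $x$ outside $A$. By (a) and the second property, $x_t\in V$ implies $U_{t+1}\subseteq A$ for all large $t$.

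Let $x_{t_j}\to x$, and let $s_j$ be the first time after $t_j$ at which the sequence is outside $V$. For large $j$, the factors outside $A$ do not change between $t_j$ and $s_j$. A limit point $y$ of $x_{s_j}$ therefore agrees with $x$ in those factors, and $\|y-x\|=r$ because the steps tend to zero. Since $y\in V$, we have $A(y)\subseteq A$, and minimality gives $A(y)=A$. Thus $y$ belongs to the same discrete set as $x$, contrary to the third property. Hence $x_t\to x$. The converse in Theorem~\ref{thm:main} gives fairness, and case 2 of that theorem completes the proof. \hfill$\blacksquare$

\end{document}
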